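# Short Proof of the Pivoting Theorem for a Nonlinear Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Washburn's SIMPLX method divides $m$ resources among $n$ activities so as to minimize a function of $n$ linear potentials. His main theorem concerns objectives that are continuously differentiable, strictly convex, and decreasing. It states that a pivot on an edge of negative reduced cost is well defined and turns a positive basis into a better one. We give a short, self-contained proof, in which one linear identity accounts for uniqueness, descent, and the absence of cycles. One step of the printed algorithm asks for its equations to be solved beyond the range that the pivot uses, where they may have no solution; we read that step as the original proof does.

**Key Words.** Nonlinear allocation problems, pivoting, forests, finite termination.

## 1. Introduction

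For a real $m\times n$ array $x$, define the potentials $y(x)$ by $y_j(x)=\sum_i E(i,j)x_{ij}$. The program to be studied is

$$\text{(NLP)}\qquad \min\ F(x)=f(y(x)),\qquad \text{s.t.}\quad \sum_{j=1}^n x_{ij}=b_i\quad(1\le i\le m),\qquad x\ge0. \tag{1}$$

The matrix $E$ is nonnegative and has no zero row. Throughout, $f$ is continuously differentiable, strictly convex, and decreasing in each argument on the nonnegative orthant. Its partial derivatives are written $f_j$. Strict convexity gives

$$f(y')>f(y)+\nabla f(y)\cdot(y'-y),\qquad\text{for distinct } y,y'\ge0. \tag{2}$$

Taking $y'-y$ to be a coordinate vector shows that $f_j<0$ everywhere.

Such programs arise when search effort is divided among regions, or weapons among targets. Washburn (Ref. 1; see also the earlier report, Ref. 2) solves (NLP) by SIMPLX, a method that pivots from one forest to another. We take every $b_i$ to be positive. Reference 1 permits $b_i=0$, but such a row is isolated in every basis and never supplies the entering edge, so it can be deleted.

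For separable objectives, Danskin (Ref. 3) and Einbu (Refs. 4–6) give structural results and algorithms. Raising one variable while the basic variables are kept optimal is also the principle of the simplex method for quadratic programming of Dantzig and of van de Panne and Whinston (Ref. 7). Wolfe's nearest-point method (Ref. 8) is organized around points that are stationary on their own supports, and we borrow that viewpoint.

Our purpose is to simplify the proof of Theorem 3.1 of Ref. 1, of which we know no later proof. The original argument follows the solutions of a sequence of relaxed programs. It uses the Karush–Kuhn–Tucker theorem, the theory of transportation bases, a continuity theorem of Dantzig, Folkman, and Shapiro (Ref. 9), and a sensitivity theorem, by which the reduced cost is the derivative of the optimal value and can be integrated. It must also show that potentials, allocations, and reduced costs do not jump when one relaxed program gives way to the next.

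We follow a feasible allocation instead, and keep track of one property: within each row, the basic edges have equal marginal costs. This property plainly survives the deletion of edges, so the arguments about jumps disappear. It also yields a linear identity, Eq. (6), which identifies the allocation with the one computed by SIMPLX, proves descent without integration, and excludes cycles. None of the four results just listed is invoked, and everything needed from Ref. 1 is proved here.

## 2. Bases and Level Allocations

A pair $(i,j)$ is regarded as an edge joining row node $i$ to column node $j$. The bases, multipliers, and relaxed programs below are those of Ref. 1.

**Definition 2.1.** A basis is a set $H$ of edges that meets every row, contains no cycle, and has $E(i,j)>0$ on each edge.

A basis splits the $m+n$ nodes into trees $T_1,\dots,T_K$, counting isolated columns, so $|H|=m+n-K$. Let $R_k$ and $C_k$ be the rows and columns of $T_k$; no $C_k$ is empty. Working outward from one node of each tree, choose positive multipliers with

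$$\lambda_i=E(i,j)\mu_j,\qquad (i,j)\in H. \tag{3}$$

An allocation is a real array with row sums $b_i$. Given an edge $e=(I,J)\notin H$ and $\Delta\in[0,b_I]$, let $A(H,\Delta)$ consist of the allocations that equal $\Delta$ on $e$ and vanish elsewhere off $H$. Let $X(H,\Delta)$ be the set of its nonnegative members. When $\Delta=0$, the edge $e$ plays no part and need not be specified.

The relaxed program $N(H,\Delta)$ minimizes $f(y)$ subject to

$$y_j\ge\Delta E(I,J)\delta_{jJ},\qquad 1\le j\le n, \tag{4a}$$

$$\sum_{j\in C_k}\mu_j\big(y_j-\Delta E(I,J)\delta_{jJ}\big)=\sum_{i\in R_k}\lambda_i(b_i-\Delta\delta_{iI}),\qquad 1\le k\le K, \tag{4b}$$

where $\delta$ is the Kronecker symbol. Its feasible set is nonempty, compact, and convex, so it has exactly one optimal solution. SIMPLX computes with the system formed by (4) and

$$f_j(y)+\alpha_k\mu_j=0,\qquad j\in C_k,\quad 1\le k\le K. \tag{5}$$

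The first lemma is Washburn's; we prove it by counting dimensions.

**Lemma 2.1.** The map $x\mapsto y(x)$ is a bijection from $A(H,\Delta)$ onto the solutions of (4b).

**Proof.** Send each array $z$ that vanishes off $H$ to its row sums $a_i$ and potentials $w_j$. This linear map is injective, because the support of a nonzero $z$ has a leaf, at which $a_i$ or $w_j$ is nonzero. By (3), the image satisfies the $K$ independent equations $\sum_{C_k}\mu_jw_j=\sum_{R_k}\lambda_ia_i$. Having dimension $m+n-K$, the image is their whole solution space. Now take $a_i=b_i-\Delta\delta_{iI}$ and add $\Delta$ on $e$. □

The member of $A(H,\Delta)$ whose potentials are optimal in $N(H,\Delta)$ is called the basic allocation. The potentials of every member of $X(H,\Delta)$ satisfy (4), so a nonnegative basic allocation minimizes $F$ on $X(H,\Delta)$. The basis $H$ is positive if its basic allocation for $\Delta=0$ is positive on $H$. The value of $F$ at that allocation is the cost of $H$.

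**Definition 2.2.** An allocation $x$ with $y(x)\ge0$ is level on $H$ if, in each row $i$, the marginal costs

$$g_{ij}(x)=E(i,j)f_j(y(x))$$

have a common value $v_i$ on the edges of $H$. We then write $r_{ij}(x)=g_{ij}(x)-v_i$ for all $(i,j)$.

Three facts follow at once.

(L1) Replacing $H$ by a basis contained in it preserves both levelness and the numbers $r_{ij}(x)$.

(L2) A minimizer of $F$ on $X(H,\Delta)$ that is positive on $H$ is level on $H$. Otherwise, a small transfer between two edges of one row would lower $F$. This is the argument of Gibbs' lemma (Ref. 3).

(L3) If $x$ is level on $H$ and the array $d$ has zero row sums, then

$$\nabla f(y(x))\cdot y(d)=\sum_{i,j}g_{ij}(x)\,d_{ij}=\sum_{(i,j)\notin H}r_{ij}(x)\,d_{ij}. \tag{6}$$

**Lemma 2.2.** Let $H$ be a basis.

(A) The system (4), (5) has at most one solution $(\alpha,y)$, and any such $y$ is optimal in $N(H,\Delta)$.

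(B) If $x\in X(H,\Delta)$ is level on $H$, then the system has a solution with $y=y(x)$. Hence $x$ is the basic allocation. Moreover,

$$r_{ij}(x)=\alpha_k\lambda_i-\alpha_lE(i,j)\mu_j,\qquad i\in R_k,\quad j\in C_l. \tag{7}$$

**Proof.** On $H$ we have $g_{ij}=\lambda_if_j/\mu_j$. Levelness therefore says exactly that $f_j/\mu_j$ is a constant $-\alpha_k$ on each tree, which is (5). In that case $v_i=-\alpha_k\lambda_i$, which gives (7). Thus (B) follows from (A).

For (A), let $(\alpha,y)$ solve the system, and let $y'\ne y$ satisfy (4). By Lemma 2.1, $y$ and $y'$ are the potentials of some $z,z'\in A(H,\Delta)$. Since $z$ is level and $z'-z$ vanishes off $H$, (2) and (6) give $f(y')>f(y)$. So $y$ is the optimal solution, and it determines $\alpha$. □

## 3. Pivoting Procedure

By (L2), the basic allocation of a positive basis is level. The right side of (7) is then what Ref. 1 calls the reduced cost of $(i,j)$. A pivot starts from a positive basis and an edge $e=(I,J)$ outside it whose reduced cost is negative. We keep Washburn's numbering of the steps, and call one execution of Steps 2–7 a pass.

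**SIMPLX Pivot.**

Step 1. Put $p=1$ and $\Delta_1=0$, and call the given basis $H_1$.

Step 2. For $\Delta\in[\Delta_p,b_I]$, let $y^p(\Delta)$ be optimal in $N(H_p,\Delta)$. Wherever (4), (5) is solvable for $H_p$, write its solution as $(\alpha^p(\Delta),y^p(\Delta))$.

Step 3. Let $x^p(\Delta)$ be the member of $A(H_p,\Delta)$ with potentials $y^p(\Delta)$.

Step 4. Find $\Delta^*$ such that $x^p$ is positive on $H_p$ throughout $[\Delta_p,\Delta^*)$ and has a zero on $H_p$ at $\Delta^*$.

Step 5. On $[\Delta_p,\Delta^*]$, put $RC^p(\Delta)=\alpha^p_k(\Delta)\lambda_I-\alpha^p_l(\Delta)E(I,J)\mu_J$, where $I\in R_k$ and $J\in C_l$.

Step 6. Put $\Delta'=\Delta^*$ if $RC^p(\Delta^*)<0$. If not, take for $\Delta'$ the first zero of $RC^p$ after $\Delta_p$.

Step 7. Let $H_{p+1}$ consist of the edges of $H_p$ on which $x^p(\Delta')$ is nonzero.

Step 8. If $RC^p(\Delta')<0$ and $\Delta'<b_I$, put $\Delta_{p+1}=\Delta'$, increase $p$ by one, and begin a new pass.

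Step 9. Otherwise, output $H^*=H_{p+1}\cup\{e\}$.

**Theorem 3.1.** (Washburn) Let $f$ be continuously differentiable, strictly convex, and decreasing on the nonnegative orthant. Let $H_1$ be a positive basis, and let $e\notin H_1$ have negative reduced cost. Then every step of the pivot is well defined; in particular, (4), (5) has a unique solution throughout $[\Delta_p,\Delta^*]$ on each pass. The pivot ends after at most $n$ passes, and $H^*$ is a positive basis of strictly lower cost than $H_1$.

The proof is in the Appendix. We first make two observations.

(a) The steps above correct three slips in the printed algorithm. There, Step 4 requires positivity at $\Delta^*$ itself, and Step 8 returns to Step 3 rather than Step 2. Also, Step 2 asks for a solution of (4), (5) on all of $[\Delta_p,b_I]$, and the original proof identifies this with the optimal solution of $N(H_p,\Delta)$. Only the latter always exists. For example, take $m=1$, $n=3$, $b_1=1$, $E\equiv1$, and

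$$f(y)=2\exp(-y_1)+\exp(-y_2)+\exp(-y_3),$$

with $H_1=\{(1,1),(1,2)\}$ and $e=(1,3)$. Equations (4b) and (5) force

$$y_1=y_2+\log2,\qquad y_2=(1-\log2-\Delta)/2.$$

The hypotheses of the theorem hold, but (4a) fails for $\Delta>\Delta^*=1-\log2$. Values beyond $\Delta^*$ have no effect on the pivot.

(b) As in Ref. 1, the theorem implies that finitely many pivots solve (NLP). Choosing one edge with $E(i,j)>0$ in each row gives a positive basis from which to start. The cost falls at every pivot, so no basis recurs, and we reach a positive basis $H$ whose basic allocation $x$ has all $r_{ij}(x)\ge0$. For any feasible $x'$, the array $x'-x$ is nonnegative off $H$. Hence (2) and (6) give $F(x')\ge F(x)$.

## 4. Appendix: Proof of Theorem 3.1

We need one continuity statement. Its proof is the usual closed-graph argument behind Berge's maximum theorem (Ref. 10).

**Lemma 4.1.** If $H$ is a basis and $e\notin H$, then $F$ has a unique minimizer $u(\Delta)$ on $X(H,\Delta)$, and $u$ is continuous on $[0,b_I]$.

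**Proof.** The set $X(H,\Delta)$ is nonempty, compact, and convex, and $F$ is strictly convex on it by Lemma 2.1. So $u(\Delta)$ exists and is unique. For $z\in X(H,0)$, form $z^\Delta$ by multiplying row $I$ by $1-\Delta/b_I$ and placing $\Delta$ on $e$. These arrays make up $X(H,\Delta)$. The graph of $u$ is therefore described by the closed conditions

$$x\in X(H,\Delta),\qquad F(x)\le F(z^\Delta)\quad\text{for all } z\in X(H,0).$$

The graph is also bounded, and a function with a compact graph is continuous. □

**Proof of Theorem 3.1.** Consider a pass that starts in the following situation, as the first pass does:

(S) $H=H_p$ is a basis, and some $x\in X(H,\Delta_p)$ is positive and level on $H$, with $r_e(x)<0$.

*The pass is well defined.* By Lemma 2.2, $x$ is the basic allocation, so $x=u(\Delta_p)$. Since $u(b_I)$ vanishes on the edges of $H$ in row $I$, there is a first $\Delta^*\in(\Delta_p,b_I]$ at which $u$ has a zero on $H$. The allocation $u(\Delta)$ is level on $H$ for $\Delta_p\le\Delta<\Delta^*$ by (L2), and at $\Delta^*$ by continuity. Throughout $[\Delta_p,\Delta^*]$, Lemma 2.2 now shows that (4), (5) is uniquely solvable, with

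$$x^p(\Delta)=u(\Delta),\qquad RC^p(\Delta)=r_e(u(\Delta)).$$

Thus $\Delta^*$ is the number sought in Step 4. Since $RC^p$ is continuous and starts negative, Step 6 yields some $\Delta'>\Delta_p$, and the allocation $x'=u(\Delta')$ has $r_e(x')\le0$.

*The objective falls.* By (6), every array $d$ that has zero row sums and vanishes off $H\cup\{e\}$ satisfies $\nabla f(y(x))\cdot y(d)=r_e(x)d_e$. Since $r_e(x)\ne0$, for such arrays

$$d_e\ne0\quad\text{implies}\quad y(d)\ne0. \tag{8}$$

In particular, $y(x')\ne y(x)$. Applying (2) and (6) at $x'$, we obtain

$$F(x)>F(x')+r_e(x')(\Delta_p-\Delta')\ge F(x'). \tag{9}$$

*If Step 8 starts a new pass,* then $\Delta'<b_I$, so $H_{p+1}$ meets every row and is a basis. Also $r_e(x')<0$, so by (L1) the new pass satisfies (S), with $x'$ in place of $x$. Moreover $\Delta'=\Delta^*$, so an edge has been deleted. A basis has between $m$ and $m+n-1$ edges; hence there are at most $n$ passes.

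*If Step 9 is reached,* then $H^*$ is the support of $x'$, and so meets every row. Its edges all have positive $E$; for $e$, this follows from $g_e(x)<v_I<0$. Either $\Delta'=b_I$, and $e$ is alone in its row of $H^*$, or $r_e(x')=0$. In both cases, $g_{ij}(x')$ is a negative constant on each row of $H^*$.

Suppose that $H^*$ contains a cycle, which must pass through $e$. Put $d_{ij}=\pm1/g_{ij}(x')$ with signs alternating around the cycle, and put $d_{ij}=0$ elsewhere. At a row of the cycle, the two entries cancel. At a column $j$ of the cycle, the two terms $E(i,j)d_{ij}=\pm1/f_j(y(x'))$ cancel. So $d$ has zero row sums and $y(d)=0$, while $d_e\ne0$, contrary to (8).

Therefore $H^*$ is a basis on which $x'\in X(H^*,0)$ is positive and level. By Lemma 2.2, $x'$ is its basic allocation, so $H^*$ is positive. By (9), applied to each pass, its cost is lower than that of $H_1$. □

## References

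1. WASHBURN, A. R., *Finite Method for a Nonlinear Allocation Problem*, Journal of Optimization Theory and Applications, Vol. 85, pp. 705–726, 1995.
2. WASHBURN, A. R., *Finite Methods for a Nonlinear Allocation Problem*, Report NPS55-89-03, Naval Postgraduate School, Monterey, California, 1989.
3. DANSKIN, J. M., *The Theory of Max-Min*, Springer Verlag, New York, New York, 1967.
4. EINBU, J. M., *Optimal Allocations of Continuous Resources to Several Activities with a Concave Return Function: Some Theoretical Results*, Mathematics of Operations Research, Vol. 3, pp. 82–88, 1978.
5. EINBU, J. M., *A Finite Method for the Solution of a Multi-Resource Allocation Problem with Concave Return Functions*, Mathematics of Operations Research, Vol. 9, pp. 232–243, 1984.
6. EINBU, J. M., *Addendum: A Finite Algorithm for Solving Nonlinear Allocation Problems*, Mathematics of Operations Research, Vol. 10, pp. 154–157, 1985.
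7. VAN DE PANNE, C., and WHINSTON, A., *The Simplex and the Dual Method for Quadratic Programming*, Operational Research Quarterly, Vol. 15, pp. 355–388, 1964.
8. WOLFE, P., *Finding the Nearest Point in a Polytope*, Mathematical Programming, Vol. 11, pp. 128–149, 1976.
9. DANTZIG, G., FOLKMAN, J., and SHAPIRO, N., *On the Continuity of the Minimum Set of a Continuous Function*, Journal of Mathematical Analysis and Applications, Vol. 17, pp. 519–548, 1967.
10. BERGE, C., *Topological Spaces*, Oliver and Boyd, Edinburgh, Scotland, 1963.
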